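\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,mathtools}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SE}{\operatorname{SE}_{3}}
\newcommand{\SO}{\operatorname{SO}_{3}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}
\mainmatter

\title{A Liouville Formula for Second Order Minimum Energy Filters, with
Applications to Almost Global Existence and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
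\titlerunning{A Liouville Formula for Second Order Minimum Energy Filters}
\institute{}
\maketitle

\begin{abstract}
The Riccati equation of the second order minimum energy filter contains an
indefinite Hessian, so the gain can become infinite in finite time. We show
that the measurement terms preserve an explicit measure on the pairs of
estimate and gain. This holds for every Levi-Civita connection and for the flat
left-invariant connection of every Lie group. Hence, for any smooth system, any
piecewise continuous data and almost every initialization, the filter cannot
break down while the estimate stays in a compact set. On compact manifolds it
therefore exists for all time from almost every initialization. For
time-invariant systems with non-degenerate model noise this remains true under
white measurement noise. For the perspective ego-motion filter on $\SE$ of
Berger et al., with data constant within each frame, almost every solution is
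global unless the estimated camera runs into a scene point.

We also prove exponential convergence to a local minimizer, up to the size of
the data perturbation, for almost every initialization and with constants
independent of it. This result assumes no drift, non-degenerate model noise, a
non-negative decay rate, nearly constant data, and a compact sublevel set of a
Morse energy with distinct critical values. It is proved for Lie groups with
the flat connection, for round spheres and for $\SO$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Minimum energy filtering selects the state that explains the past observations
with the smallest disturbances. Mortensen's recursion for this
state~\cite{Mortensen} involves all derivatives of a value function, and in
practice it is cut off after the second. Berger et al.~\cite{Berger} derived
the resulting filter for camera motion on $\SE$ under perspective measurements.
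In their experiments it recovers rapidly from wrong initializations.

Far from the true state it is not even clear that this filter has a solution.
The inverse $Z$ of its gain integrates the Hessian of the measurement energy.
The extended Kalman filter keeps only the Gauss--Newton part of this Hessian,
which is positive semidefinite. The minimum energy filter keeps all of it, and
on a compact group the Hessian of a non-constant function has negative
directions somewhere. When $Z$ becomes singular, the gain is infinite and the
solution ends. One would expect this to happen for a large set of initial
values.

We show that it happens only for a null set, as long as the estimate stays in a
compact set. The reason is a conservation law. Whatever the sensors and the
data are, the measurement terms preserve the measure $\det Z\,dZ\,dx$. For this
measure the singular matrices behave like a set of codimension two, which a
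flow misses almost surely. Once breakdown is excluded, the indefinite term
becomes useful: under a condition on the connection, a solution cannot linger
near a saddle, because it would break down if it did.

\subsubsection{Related work.}
Second order filters were derived for the circle in~\cite{Coote}, for $\SO$
in~\cite{Zamani} and for general Lie groups in~\cite{Saccon}. They were applied
to ego-motion in~\cite{Berger} and to joint motion and depth estimation
in~\cite{BergerSchnoerr}. For the exact, infinite-dimensional estimator,
Krener~\cite{KrenerMEE} proved convergence, and Breiten and
Schr\"oder~\cite{BS} proved local well-posedness. Higher order truncations are
studied in~\cite{BRS}. The convergence theorems~\cite{KrenerEKF,Barrau} for
extended Kalman filters are local and concern Riccati equations without the
indefinite term. Aguiar and Hespanha~\cite{Aguiar} avoid that term by writing
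perspective outputs implicitly, which changes the energy. We know of no earlier
global existence result for the second order filter with general non-linear
measurements.

Gradient observers with a fixed gain converge almost globally for suitable
energies~\cite{Lageman}. Their transients can be arbitrarily long, for a
topological reason~\cite{Bhat}, and hybrid observers introduce switching to
remove this defect~\cite{Berkane}.

Two of our tools are classical. That a measure preserving flow avoids thin sets
was shown by Aizenman~\cite{Aizenman}. Proving non-explosion of a diffusion by
cut-off functions of small energy is a method from the theory of Dirichlet
forms, see e.g.~\cite{Stannat}. The new ingredient that makes them applicable
is the measure.

\subsubsection{Contributions.}
For the two classes of connections described below, we prove
\begin{itemize}
\item a \emph{Liouville formula} for the filter from which the measurements
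cancel (Lem.~\ref{lem:liouville});
\item \emph{absence of gain blow-up} for almost every initialization while the
estimate stays in a compact set, with a sharp tail bound for the gain
(Thm.~\ref{thm:exist});
\item almost global existence for the \emph{perspective filter on $\SE$} with
framewise constant data, up to collisions with scene points
(Thm.~\ref{thm:se3});
\item almost global existence under \emph{white noise} for time-invariant
systems on compact manifolds with non-degenerate model noise
(Thm.~\ref{thm:white});
\item \emph{uniform exponential convergence} to a local minimizer for nearly
constant data, under the assumptions on the energy and the connection listed in
Thm.~\ref{thm:conv}. On $\SE$ this theorem handles all non-degenerate saddles
for the flat connection, but only some for the Levi-Civita connection used
in~\cite{Berger}.
\end{itemize}

\subsubsection{Preliminaries.}
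Let $M$ be a smooth Riemannian manifold of dimension $d$ without boundary, with
a connection $\nabla$ and a measure $\nu$. Throughout the paper we are in one
of two cases.
\begin{description}
\item[(LC)] $\nabla$ is the Levi-Civita connection and $\nu$ is the Riemannian
volume.
\item[(F)] $M$ is open in a Lie group with a left-invariant metric, $\nabla$ is
the flat connection for which the left-invariant vector fields are parallel,
and $\nu$ is a right Haar measure.
\end{description}
In both cases parallel transport is isometric and $\dv_\nu X=\tr\nabla X$ for
every vector field $X$. In case (F) this identity holds because left-invariant
fields generate right translations. We write $\Hess\ell$ for the symmetric part
of $\nabla d\ell$. In case (F) it is the ordinary Hessian of
$\Omega\mapsto\ell(x\exp\Omega)$ at $0$.

Tensors of order two are written as matrices in orthonormal frames, and
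$\lambda(Z)$ is the smallest eigenvalue of $Z$. The \emph{phase space} $\cN$
consists of the pairs $\xi=(x,Z)$, where $x\in M$ and $Z\succ0$ is symmetric on
$T_xM$. We equip it with the measure
\begin{equation}\label{eq:mu}
d\mu=\det Z\;dZ\,d\nu(x),
\end{equation}
where $dZ$ is Lebesgue measure on symmetric matrices. This does not depend on
the orthonormal frame. ``Almost every'' refers to $\mu$, or equivalently to
Lebesgue measure in local coordinates for $(x,Z)$ or $(x,Z^{-1})$. The letter
$C$ denotes constants that may change from line to line.

\section{Filtering Model}\label{sec:model}

\subsubsection{State and observation equations.}
Consider the system $\dot x=f_t(x)+\delta$ with observations
$y=h_t(x)+\epsilon\in\R^m$. For a weight $Q\succ0$ the measurement energy is
\[
\ell_t(x)=\tfrac12\|y(t)-h_t(x)\|_Q^2 .
\]
Let $B\succeq0$ be the inverse weight of the model noise $\delta$, and let
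$\alpha$ be the decay rate. The least energy $V(x,t)$ needed to arrive at $x$
formally satisfies
\[
\partial_tV+dV(f)+\tfrac12\la\grad V,B\grad V\ra+\alpha V=\ell_t .
\]

\subsubsection{Second order filter.}
One differentiates this equation at the minimizer of $V$ and drops third
derivatives~\cite{Mortensen,Saccon}. For the estimate $x$ and the inverse $Z$
of the gain $P$, the result is
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot x&=f-Z^{-1}\grad\ell_t,\\
\frac{DZ}{dt}&=\Hess\ell_t-A^\T Z-ZA-ZBZ-\alpha Z .
\end{aligned}
\end{equation}
Here $D/dt$ is the covariant derivative along $x(t)$, and $A$ is the linearized
drift, which equals $\nabla f$ in case (LC).

We take \eqref{eq:filter} as the definition of the filter. We allow any
function $\ell$, vector field $f$, matrix fields $A$ and $B=B^\T\succeq0$, and
$\alpha\in\R$. The coefficients are assumed smooth in $x$ and, together with
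their $x$-derivatives, piecewise continuous in $t$. Each initial value
$\xi_0\in\cN$ then has a unique maximal solution in $\cN$. We denote its
\emph{lifetime} by $\zeta\in(0,\infty]$.

\subsubsection{Ego-motion.}
In~\cite{Berger} the state is $E=(R,v)\in\SE$, and the left-invariant metric is
$\|\dot R\|_F^2+|\dot v|^2$. There is no drift, so $f=0$ and $A=0$, and $B$ is
left-invariant and constant. Scene points $X_1,\dots,X_n\in\R^3$ are given by a
depth map, and their image positions $y_k$ by optical flow. With
$\Pi(p)=p/p_3$, the energy is
\begin{equation}\label{eq:persp}
\ell(E)=\tfrac12\sum_{k=1}^n\|y_k-\Pi(p_k)\|_Q^2,\qquad p_k=R^\T(X_k-v).
\end{equation}
It is defined on the open set where all depths $\kappa_k=(p_k)_3$ are non-zero.

The filter of~\cite{Berger} is case (LC) of \eqref{eq:filter}, written for
$P=Z^{-1}$ in a left-invariant frame. Case (F) arises from it by deleting the
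Christoffel symbols and symmetrizing the Hessian. The term $-\alpha P$ printed
in \cite[Thm.~1]{Berger} corresponds to the opposite sign of $\alpha$ in
\eqref{eq:filter}. Section~\ref{sec:exist} covers both signs.

\section{Existence of Solutions}\label{sec:exist}

The first result needs no observability assumption and no bound on the
residuals.

\begin{theorem}\label{thm:exist}
For almost every initial value of \eqref{eq:filter}, either $\zeta=\infty$ or
the path $x([0,\zeta))$ lies in no compact subset of $M$. In particular, if $M$
is compact, almost every solution exists for all time.

More precisely, let $K\subset M$ be compact, let $T,\Lambda_0>0$, and put
$\tau=\min\{T,\zeta,\inf\{t:x(t)\notin K\}\}$. There is a constant $C$ such
that for all $r\ge1$
\begin{equation}\label{eq:tail}
\mu\Bigl\{\xi_0:\ x_0\in K,\ Z_0\preceq\Lambda_0I,\
\sup_{t<\tau}\|P(t)\|>r\Bigr\}\le\frac Cr .
\end{equation}
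\end{theorem}

In the ego-motion model, the estimate could also escape to infinity or reach a
pole of the projection. Almost surely, only one kind of failure remains.

\begin{theorem}\label{thm:se3}
Consider the ego-motion filter in case (LC) or (F), with arbitrary data
$(X_k,y_k)_{k\le n}$ that are constant on each frame $[j,j+1)$. For almost
every initial value, either $\zeta=\infty$ or
\[
\liminf_{t\uparrow\zeta}\,\min_k|v(t)-X_k(t)|=0 .
\]
\end{theorem}

Next let the observations be $dY=\eta_t\,dt+\sigma\,dW$. Here $W$ is a Brownian
motion in $\R^m$, $\sigma>0$, and $\eta$ is bounded and progressively
measurable, for example $h$ evaluated at the true state. The \emph{white noise
filter} is the Stratonovich equation obtained from \eqref{eq:filter} by
replacing $\ell_t\,dt$ with $\frac12h^\T Qh\,dt-h^\T Q\circ dY$. We call $h$
\emph{free at $x$} if the pairs $(\grad h_i,\Hess h_i)(x)$, $i\le m$, span the
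space of all pairs of a vector and a symmetric matrix.

\begin{theorem}\label{thm:white}
Let $M$ be compact, let $f,A,B,h$ be independent of time, and let $B\succ0$.
Then the white noise filter satisfies $\PP(\zeta=\infty)=1$ for almost every
initial value. The same holds for every initial value $(x_0,Z_0)$ such that $h$
is free at $x_0$.
\end{theorem}

For $m\ge d(d+5)/2$ a generic $h$ is free at every point~\cite{Gromov}. In that
case there are no exceptional initial values.

The proofs rest on four lemmas, which are proved in the appendix.

\begin{lemma}[Liouville formula]\label{lem:liouville}
The vector field \eqref{eq:filter} on $\cN$ has divergence
\begin{equation}\label{eq:div}
\dv_\nu f-(d+3)\tr A-(d+2)\tr(BZ)-\tfrac12d(d+3)\,\alpha
\end{equation}
with respect to $\mu$. In particular, for every smooth function $\varphi$, the
field $\mathcal X[\varphi]$ given by $\dot x=-Z^{-1}\grad\varphi$ and
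$DZ/dt=\Hess\varphi$ is divergence free.
\end{lemma}

\begin{lemma}\label{lem:volume}
There is a constant $C_d$ such that for all $\eps,\Lambda>0$
\[
\int_{0\prec Z\preceq\Lambda I,\ \lambda(Z)\le\eps}\det Z\,dZ
\le C_d\,\eps^2\Lambda^{d(d+3)/2-2}.
\]
\end{lemma}

\begin{lemma}\label{lem:occupation}
Let $D\subset M$ be closed, and let $\Hess\ell_t$, $A$, $B$ and $\dv_\nu f$ be
bounded on $[0,T]\times D$. Let $G$ be a Borel set of initial values with
$x_0\in D$ and $Z_0\preceq\Lambda_0I$, and put
$\tau=\min\{T,\zeta,\inf\{t:x(t)\notin D\}\}$. There are constants
$\Lambda,L,C>0$ with the following properties. For $\xi_0\in G$ we have
$Z(t)\preceq\Lambda I$ on $[0,\tau)$, and $\lambda(Z(t))$ is $L$-Lipschitz
there. For every Borel function $F\ge0$,
\begin{equation}\label{eq:occupation}
\int_G\int_0^\tau F(\xi(t))\,dt\,d\mu(\xi_0)
\le C\int_{x\in D,\ Z\preceq\Lambda I}F\,d\mu .
\end{equation}
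\end{lemma}

In the setting of Thm.~\ref{thm:white}, let $V_0$ be the field
\eqref{eq:filter} for $\ell=\frac12h^\T Qh$, and let
$V_i=\mathcal X[-\sigma(Qh)_i]$ for $1\le i\le m$. Let $\pi$ be the finite
measure $d\pi=e^{-\tr Z}d\mu$.

\begin{lemma}\label{lem:cutoff}
The functions $c_i=\dv_\pi V_i$, $i\ge1$, are bounded, and $\dv_\pi V_0$ is
bounded below. There are $\chi_r\in C_c^\infty(\cN)$, $r\ge2$, with
$0\le\chi_r\le1$ and $\chi_r\to1$ pointwise as $r\to\infty$, such that
\[
\sum_{i=1}^m\|V_i\chi_r\|_{L^2(\pi)}^2+\|V_0\chi_r\|_{L^1(\pi)}
\le\frac C{\log r}.
\]
\end{lemma}

\begin{proof}[of Thm.~\ref{thm:exist}]
Apply Lem.~\ref{lem:occupation} with $D=K$, and put $\eps=1/r$. By
Lem.~\ref{lem:volume}, the initial values in \eqref{eq:tail} with
$\lambda(Z_0)\le2\eps$ have measure at most $C\eps^2$. Let $G$ be the set of
the remaining ones.

Along a solution starting in $G$, the eigenvalue $\lambda(Z)$ falls from above
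$2\eps$ to below $\eps$ before time $\tau$. Being $L$-Lipschitz, it spends time
at least $\eps/L$ below $2\eps$. Take the indicator of
$\{\lambda(Z)\le2\eps\}$ for $F$ in \eqref{eq:occupation}. With
Lem.~\ref{lem:volume} this gives
\[
\mu(G)\,\eps/L\le C\eps^2,
\]
which proves \eqref{eq:tail}.

Now suppose that $\zeta\le T$, $x([0,\zeta))\subset K$ and
$Z_0\preceq\Lambda_0I$. A solution with finite lifetime leaves every compact
subset of $\cN$. Since $Z\preceq\Lambda I$, the gain must be unbounded. By
\eqref{eq:tail} these initial values form a null set. A countable union over
$K$, $T$ and $\Lambda_0$ finishes the proof. \hfill\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:se3}]
The map $\xi_0\mapsto\xi(j)$ is a diffeomorphism between open sets, so
preimages of null sets are null. The states at which the energy of frame $j$ is
undefined form a null set. It therefore suffices to treat a single frame.

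Within a frame we have $\frac d{dt}\ell(E)=-\la\dot E,Z\dot E\ra\le0$. Consider
a solution with $\zeta\le1$ for which the lower limit in the theorem is
positive. For some $c\in\mathbb N$ it stays in
\[
D_c=\{E:\ \ell(E)\le c,\ |v-X_k|\ge1/c\text{ for all }k\}.
\]
Let $G$ be the set of initial values with $|v_0|\le c$, $Z_0\preceq cI$,
$\zeta\le1$ and $E([0,\zeta))\subset D_c$. Then $\mu(G)<\infty$, and we have to
show that $\mu(G)=0$.

On $D_c$ the projections $\Pi(p_k)$ are bounded, so
$|\kappa_k|\ge|p_k|/C\ge1/(Cc)$. In particular, $D_c$ is closed in $\SE$. Since
$\Pi$ is homogeneous of degree zero, its derivatives of order $i$ at $p_k$ are
$O(|p_k|^{-i})$. The first and second left-invariant derivatives of $p_k$ are
$O(1+|p_k|)$, and the Christoffel symbols in a left-invariant frame are
constant. Hence $\Hess\ell$ is bounded on $D_c$, and Lem.~\ref{lem:occupation}
applies.

Put $\varrho=1+|v|$ and $\lambda=\lambda(Z)$. From
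$\lambda|\dot v|^2\le\la\dot E,Z\dot E\ra$ we obtain
\[
\Bigl|\frac d{dt}\log\varrho\Bigr|
\le\la\dot E,Z\dot E\ra+\frac1{\lambda\varrho^2}
\le-\frac d{dt}\ell(E)+1+(\lambda\varrho^2)^{-7/4}.
\]
The first two terms on the right have integral at most $c+1$ over $[0,\zeta)$.
For the third, \eqref{eq:occupation} gives
\[
\int_G\int_0^\zeta(\lambda\varrho^2)^{-7/4}\,dt\,d\mu
\le C\int_{\R^3}\frac{dv}{(1+|v|)^{7/2}}
\int_{0\prec Z\preceq\Lambda I}\lambda^{-7/4}\det Z\,dZ .
\]
The first factor is finite since $7/2>3$. The second is finite by
Lem.~\ref{lem:volume}, since $7/4<2$. So $v$ is bounded on $[0,\zeta)$ for
almost every initial value in $G$. Such a solution stays in a compact subset of
the domain of $\ell$, and Thm.~\ref{thm:exist} gives $\mu(G)=0$. \hfill\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:white}]
Fix $T$. By Girsanov's theorem we may assume that $Y=\sigma W$ on $[0,T]$. The
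filter is then the diffusion $d\xi=V_0\,dt+\sum_iV_i\circ dW^i$.

Let $\chi=\chi_r$. Choose a smooth $b:\cN\to[0,1]$ that vanishes on $\supp\chi$
and equals $1$ outside a compact set $\mathcal C$. Choose
$\psi\in C_c^\infty(\cN)$ with $0\le\psi\le1$ and $\psi=1$ near $\mathcal C$.
The operator
\[
\mathcal Lu=\tfrac12\sum_{i=1}^mV_i(\psi^2V_iu)+\psi V_0u
\]
generates a diffusion $\xi'$ with smooth, compactly supported coefficients. It
coincides with $\xi$ as long as it stays in $\mathcal C$. For $k>0$ put
\[
u(t,\xi_0)=\EE_{\xi_0}\Bigl[\chi(\xi'_t)
\exp\Bigl(-k\int_0^tb(\xi'_s)\,ds\Bigr)\Bigr].
\]
This function is smooth, because the stochastic flow of $\xi'$
is~\cite{Kunita}. It vanishes outside $\supp\psi$ and solves
$\partial_tu=\mathcal Lu-kbu$. The difference $w=u-\chi$ satisfies $|w|\le1$,
$w(0)=0$ and $bw=bu$.

We estimate $w$ in $L^2(\pi)$. Integration by parts and the inequality
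$-(p+q)(p+q')\le\frac14(q-q')^2$ give
\[
\la w,V_i(\psi^2V_iu)\ra
=-\int\psi^2(V_iw+c_iw)(V_iw+V_i\chi)\,d\pi
\le C\|w\|^2+\tfrac12\|V_i\chi\|^2 .
\]
Since $b=1$ wherever $V_0\psi\ne0$, we also have
\begin{align*}
\la w,\psi V_0u\ra
&=-\tfrac12\int w^2(\psi\dv_\pi V_0+V_0\psi)\,d\pi+\la w,\psi V_0\chi\ra\\
&\le C\|w\|^2+\tfrac12\|V_0\psi\|_\infty\la bw,w\ra+\|V_0\chi\|_{L^1(\pi)} .
\end{align*}
For $k\ge\|V_0\psi\|_\infty$ the middle term is absorbed by $-k\la bw,w\ra$.
By Lem.~\ref{lem:cutoff},
\[
\frac d{dt}\|w\|^2\le C\|w\|^2+\frac C{\log r},
\]
with $C$ independent of $r,k,b,\psi$. Hence $\|w(T)\|^2\le C_T/\log r$.

As $k\to\infty$, only paths that stay in $\{b=0\}\subset\mathcal C$ contribute
to $u(T,\xi_0)$. Its limit is thus at most $\PP_{\xi_0}(\zeta>T)$, and
\[
\int\bigl(\chi_r(\xi_0)-\PP_{\xi_0}(\zeta>T)\bigr)_+^2\,d\pi(\xi_0)
\le\frac{C_T}{\log r}.
\]
Letting $r\to\infty$ and then $T\to\infty$ proves the first claim.

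If $h$ is free at $x_0$, then $V_1,\dots,V_m$ span the tangent space of $\cN$
near $\xi_0$. Let $\tau$ be the exit time from a small ball around $\xi_0$ on
which the diffusion is uniformly elliptic. For $t>0$ the law of $\xi_t$ on
$\{t<\tau\}$ is absolutely continuous. The Markov property and the first claim
give $\PP_{\xi_0}(\zeta\le T)\le\PP_{\xi_0}(\tau\le t)$, and the right-hand
side tends to zero with $t$. \hfill\qed
\end{proof}

\section{Uniform Convergence}\label{sec:conv}

\subsubsection{Escapable saddles.}
We call a critical point $\bar x$ of $\ell$ \emph{escapable} if there are a
smooth field $N$ of symmetric matrices $N\succeq0$ and a smooth vector field
$a$ on $M$ such that
\begin{equation}\label{eq:escapable}
\nabla_XN=Xa^\T+aX^\T\ \text{ for all }X,\qquad\tr(N\Hess\ell)(\bar x)<0 .
\end{equation}
The differential equation in \eqref{eq:escapable} is Sinyukov's equation from
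the theory of geodesic mappings~\cite{Sinyukov}. In the following geometries, a
critical point is escapable as soon as its Hessian has a negative direction
$w_0$.
\begin{itemize}
\item In case (F), which includes $\R^d$, extend $w_0$ to a left-invariant
field $w$. Take $N=ww^\T$ and $a=0$.
\item On the unit sphere, let $\phi$ be the restriction of the linear function
$\la w_0,\cdot\ra$, and let $w=\grad\phi$. Then $\nabla_Xw=-\phi X$, so we can
take $N=ww^\T$ and $a=-\phi w$.
\item The last two fields are invariant under the antipodal map. They descend
to $\SO=S^3/\{\pm1\}$ with its bi-invariant metric.
\end{itemize}
In these geometries, assumption (ii) below holds for every Morse energy with
distinct critical values that satisfies (i).

\begin{theorem}\label{thm:conv}
Let $M$ be connected, $f=0$, $A=0$, $\alpha\ge0$, and $B\succeq sI$ for all $t$
and some $s>0$. Let $\ell$ be smooth and $c_0<c$. Assume that
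\begin{enumerate}
\item[(i)] the set $K=\{\ell\le c\}$ is compact;
\item[(ii)] $K$ contains finitely many critical points, each of them is a
non-degenerate local minimum or escapable, and the escapable ones have distinct
values.
\end{enumerate}
Then there are $\eps_0,\gamma,C>0$ with the following property. Let
$0\le\eps\le\eps_0$, and let the energy on each frame $[j,j+1)$ be a smooth
function $\ell_j$ with $\|\ell_j-\ell\|_{C^2(K)}\le\eps$. Among the initial
values with $\ell(x_0)\le c_0$, almost all have $\zeta=\infty$. For each of
those with $\zeta=\infty$ there is a local minimizer $x^*$ of $\ell$ such that
\begin{equation}\label{eq:conv}
\dist(x(t),x^*)\le C\,(e^{-\gamma t}+\eps)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The constants depend neither on $x_0$ nor on $Z_0$. This separates the filter
from observers whose solutions always exist and depend continuously on the
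initial value. Take $\eps=0$. For such an observer, \eqref{eq:conv} would
extend by continuity from almost all initial values to all of them. The
extended Kalman filter violates this, since it rests forever at any saddle. On
a compact manifold with a single minimizer no such observer can satisfy
\eqref{eq:conv} globally, because its flow would contract $M$ to a point,
cf.~\cite{Bhat}.

We need two more lemmas, also proved in the appendix. Both use the assumptions
of the theorem and $\eps\le1$.

\begin{lemma}\label{lem:descent}
There is a constant $\Lambda$, independent of the initial value, such that the
following holds as long as $x$ has stayed in $K$. For $t\ge1$ we have
$Z(t)\preceq\Lambda I$. In frame $j$ the function $\ell_j(x(t))$ is
non-increasing, and
\begin{equation}\label{eq:descent}
\frac d{dt}\ell_j(x)\le-\Lambda^{-1}|\grad\ell_j|^2\qquad(j\ge1).
\end{equation}
For $N$ and $a$ as in \eqref{eq:escapable},
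\begin{equation}\label{eq:clock}
\frac d{dt}\tr(ZN)\le\tr(N\Hess\ell_j)-2\la a,\grad\ell_j\ra .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:trap}
Each non-degenerate local minimizer $x^*$ with $\ell(x^*)<c$ has a neighborhood
$U^*$ and constants $C,\gamma>0$ such that the following holds for all small
$\eps$. If a solution stays in $K$ until a time $t_1\ge1$ and
$x(t_1)\in U^*$, then $\zeta=\infty$ and
$\dist(x(t),x^*)\le C(e^{-\gamma(t-t_1)}+\eps)$ for $t\ge t_1$.
\end{lemma}

\begin{proof}[of Thm.~\ref{thm:conv}]
After decreasing $c$ slightly, we may assume that it is not a critical value.
Let $x_1,\dots,x_q$ be the escapable critical points in $K$, with fields $N_i$
and $a_i$. Choose open neighborhoods $U_i$ of $x_i$ and constants
$b,\bar b,g,\Delta>0$ such that for all small $\eps$ and all $j$:
\begin{itemize}
\item the right-hand side of \eqref{eq:clock} for $N_i,a_i$ is at most $-b$ on
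$U_i$ and at most $\bar b$ on $K$;
\item the sets $\ell(U_i)$ lie in intervals at mutual distance at least
$\Delta$;
\item $|\grad\ell_j|\ge g$ on the part $K'$ of $K$ outside all $U_i$ and all
$U^*$.
\end{itemize}
Define
\[
T'=\frac{\Lambda\,(c-\min_K\ell+1)}{g^2},\qquad
T_i=\frac{\Lambda\max_K\tr N_i+\bar b\,T'}b .
\]
Fix an integer $T>1+T'+\sum_iT_i$. Then choose $\eps_0$ small enough for the
above and so that $2T\eps_0<\min\{1,\Delta,c-c_0\}$.

By Lem.~\ref{lem:descent}, $\ell(x(t))$ rises by at most $2\eps$ within a
frame. So it rises by at most $2T\eps$ between any two times in $[0,T]$. In
particular, $x$ stays in $K$ up to time $\min\{T,\zeta\}$. By
Thm.~\ref{thm:exist}, almost every initial value with $\ell(x_0)\le c_0$ has
$\zeta>T$.

Consider any solution with $\ell(x_0)\le c_0$ and $\zeta>T$. Suppose that it
visits no $U^*$ during $[1,T]$. Summing \eqref{eq:descent} over the frames
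shows that it spends time at most $T'$ in $K'$ during this interval.

Between two visits to $U_i$ it cannot visit another $U_{i'}$. Otherwise $\ell$
would rise by at least $\Delta$, either on the way there or on the way back.
Integrate \eqref{eq:clock} from the infimum to the supremum of the times in
$[1,T]$ at which $x\in U_i$. Since $\tr(ZN_i)\ge0$, we get
\[
0\le\Lambda\max_K\tr N_i-b\,\bigl|\{t\in[1,T]:x(t)\in U_i\}\bigr|+\bar b\,T' .
\]
The time spent in $U_i$ is therefore at most $T_i$. Altogether
$T-1\le T'+\sum_iT_i$, which contradicts the choice of $T$.

So the solution enters some $U^*$ at a time $t_1\in[1,T]$.
Lemma~\ref{lem:trap} gives $\zeta=\infty$ and \eqref{eq:conv} for $t\ge T$. For
$t\le T$ the bound holds after enlarging $C$, because $K$ has finite diameter.
\hfill\qed
\end{proof}

\section{Examples}\label{sec:examples}

\subsubsection{Sharpness.}
On the circle take $h(x)=(\cos x,\sin x)$, $y=(-1,0)$ and $Q=I$, so that
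$\ell=1+\cos x$. Let $f,A,B,\alpha$ vanish. The filter reads
$\dot x=\sin x/Z$, $\dot Z=-\cos x$, and its solution is
\[
Z(t)e^{ix(t)}=Z_0e^{ix_0}-t .
\]
Here $\mu$ is the area measure of the plane in polar coordinates, and the flow
is a translation. The gain blows up exactly when $x_0=0$. For $|x_0|<\pi/2$ its
supremum is $1/(Z_0|\sin x_0|)$, at time $Z_0\cos x_0$. So the exceptional set
in Thm.~\ref{thm:exist} can be non-empty, and the order $1/r$ in
\eqref{eq:tail} is attained.

\subsubsection{Third order truncation.}
Theorem~\ref{thm:exist} fails at the next order. On $\R$ let
$\ell=\text{const}+x+x^3$ on $[-1,1]$, and let $f,A,B,\alpha$ vanish. The third
order filter then follows a local minimizer of $V(\cdot,0)+t\ell$ exactly,
where the cubic $V(\cdot,0)$ encodes the initial value. For $V(x,0)=x^2/2$ this
minimizer disappears in a fold at $t=12^{-1/2}$, $x=-3^{-1/2}$. Folds persist
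under perturbation, so the gain blows up for an open set of initial values.

\subsubsection{Ego-motion.}
Let $M$ be the set of poses that have all scene points in front of the camera,
and let $\ell$ be the energy \eqref{eq:persp}. Assume $B\succ0$ and
$\alpha\ge0$. In case (F), Thm.~\ref{thm:conv} applies to every compact
sublevel set on which $\ell$ is Morse with distinct critical values. The
functions $\ell_j$ account for small errors in flow and depth and for small
changes of the motion. If the true motion is the only local minimizer in this
set, it is the point $x^*$.

In case (LC) the metric is a product on $\SO\times\R^3$, and constant
translation fields are parallel. A saddle is therefore escapable if its Hessian
is negative in some purely translational direction.

\subsubsection{Pose tracking.}
The last example has a moving state and no spurious minima. Let $E(t)$ be a
bounded trajectory in $\SE$ with $\dot E=Eu(t)$, where $u$ is known and
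piecewise continuous. We observe $y_k=E(t)^{-1}X_k\in\R^3$ for landmarks $X_k$
with mean $\bar X$. Assume that
$\Sigma=\sum_k(X_k-\bar X)(X_k-\bar X)^\T$ has distinct eigenvalues
$\sigma_1,\sigma_2,\sigma_3$.

\begin{corollary}
Run the filter in case (F) with $f(\hat E)=\hat Eu$, $A=-\ad_u$, $Q=I$,
constant $B\succ0$ and $\alpha\ge0$. For every bounded set of initial poses
there are $C,\gamma>0$ with the following property. For almost every
$(\hat E_0,Z_0)$ with $\hat E_0$ in this set, the solution is global and
\[
\dist\bigl(\hat E(t)E(t)^{-1},I\bigr)\le Ce^{-\gamma t}.
\]
\end{corollary}

\begin{proof}
Put $e=\hat EE^{-1}=(U,w)$ and $Z=\Ad_E^\T\tilde Z\Ad_E$. The energy at
$\hat E\exp\Omega$ equals $\ell(e\exp(\Ad_E\Omega))$, where
\[
\ell(e)=\tfrac12\sum_k|eX_k-X_k|^2
=\tr\bigl((I-U)\Sigma\bigr)+\tfrac n2|U\bar X+w-\bar X|^2 .
\]
Since $\frac d{dt}\Ad_E=\Ad_E\ad_u$, the pair $(e,\tilde Z)$ solves
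\eqref{eq:filter} for this fixed energy, with $f=0$, $A=0$ and
$\Ad_EB\Ad_E^\T$ in place of $B$. This matrix is uniformly positive definite
because $E$ is bounded.

All sublevel sets of $\ell$ are compact. At a critical point the second term
vanishes and $U\Sigma$ is symmetric. Then $(U\Sigma)^2=\Sigma^2$, so $U$ is
diagonal in the eigenbasis of $\Sigma$. The identity is a non-degenerate
minimum. The half-turn about the $i$-th axis has the value
$2(\tr\Sigma-\sigma_i)>0$, and the second derivative along rotations about that
axis is negative there. These three values are distinct, so
Thm.~\ref{thm:conv} applies with $\eps=0$. \hfill\qed
\end{proof}

\section{Conclusion}

The Hessian term of the second order minimum energy filter exactly compensates
the compression caused by its gradient term. Because of this, the gain almost
never blows up while the estimate stays in a compact set, and the solutions
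that survive pass escapable saddles in bounded time.

These are statements about the differential equation. The gain can have a heavy
tail, so they do not cover integrators with a fixed step size. We also leave
open whether Thm.~\ref{thm:conv} holds for all non-degenerate saddles when
$\SE$ carries the Levi-Civita connection. The difficulty is that fast small
loops of the estimate could rotate $Z$ by holonomy.

\appendix
\section{Proofs of Lemmas~\ref{lem:liouville}--\ref{lem:trap}}

\begin{proof}[of Lem.~\ref{lem:liouville}]
Fix $t$ and $\bar x\in M$. Choose a local orthonormal frame $(e_i)$ with
$\nabla e_i=0$ at $\bar x$. Let $H=\Hess\ell_t$, and let $\Psi(x,Z)$ be the
right-hand side of the second equation in \eqref{eq:filter}. In this frame the
filter is
\[
\dot x=f-\sum_{i,j}P_{ij}(e_j\ell_t)\,e_i,\qquad
\dot Z=\Psi-[\omega_x(\dot x),Z],
\]
where $\omega$ is the connection form. Since $\omega_{\bar x}=0$, the
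commutator and its derivatives with respect to $Z$ vanish over $\bar x$.

The divergence with respect to \eqref{eq:mu} is the sum of three terms. At
$\bar x$ we have $\dv_\nu e_i=\tr\nabla e_i=0$, and $H$ is the symmetric part
of $(e_ie_j\ell_t)$. So the divergence in $x$ is
\[
\dv_\nu f-\tr(PH).
\]
For any matrix $J$, the map $S\mapsto J^\T S+SJ$ on symmetric matrices has
trace $(d+1)\tr J$. With $J=A+BZ$, the divergence in $Z$ is
\[
-(d+1)\tr(A+BZ)-\tfrac12d(d+1)\,\alpha .
\]
The derivative of $\log\det Z$ along the field is
\[
\tr(P\Psi)=\tr(PH)-2\tr A-\tr(BZ)-d\,\alpha .
\]
In the sum, $\tr(PH)$ cancels and \eqref{eq:div} remains. \hfill\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:volume}]
On the domain of integration, $\det Z\le\eps\Lambda^{d-1}$. Since
$\lambda(Z+tI)=\lambda(Z)+t$, each line parallel to $I$ meets the domain in a
segment of length at most $C\eps$. The projection of the domain along $I$ has
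volume at most $C\Lambda^{d(d+1)/2-1}$. \hfill\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:occupation}]
Use a parallel orthonormal frame along $x(t)$. Since $ZBZ\succeq0$, we have
$\frac d{dt}\tr Z\le C(1+\tr Z)$, and so $Z\preceq\Lambda I$ on $[0,\tau)$.
Then $\|DZ/dt\|\le L$, which gives the Lipschitz bound.

The flow map $\xi_0\mapsto\xi(t)$ is a diffeomorphism from the open set
$\{\zeta>t\}$ onto its image. Its Jacobian with respect to $\mu$ is the
exponential of the integral of \eqref{eq:div} along the solution. On
$G\cap\{\tau>t\}$ it is therefore at least $e^{-CT}$. A change of variables
gives
\[
\int_{G\cap\{\tau>t\}}F(\xi(t))\,d\mu
\le e^{CT}\int_{x\in D,\ Z\preceq\Lambda I}F\,d\mu .
\]
Integration over $t\in[0,T]$ yields \eqref{eq:occupation}. \hfill\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:cutoff}]
For any field $V$ we have $\dv_\pi V=\dv_\mu V-V(\tr Z)$. By
Lem.~\ref{lem:liouville}, $c_i=\sigma\tr\Hess(Qh)_i$, which is bounded. Also
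\[
\dv_\pi V_0\ge\tr(ZBZ)-C(1+\|Z\|),
\]
which is bounded below because $B\succ0$ and $M$ is compact.

Let $\rho=1/\tr(Z^{-1})$. Then $\lambda(Z)/d\le\rho\le\lambda(Z)$. The
derivative of $\rho$ in a direction $S$ is $\rho^2\tr(Z^{-2}S)$, which has
modulus at most $\|S\|$. Both $\rho$ and $\tr Z$ are invariant under parallel
transport. Their derivatives are therefore bounded along $V_i$ for $i\ge1$, and
they are $O(1+\|Z\|^2)$ along $V_0$. Summing Lem.~\ref{lem:volume} over the
shells $j-1<\tr Z\le j$ gives
\begin{equation}\label{eq:pivolume}
\int_{\rho\le\eps}(1+\|Z\|^2)\,d\pi\le C\eps^2 .
\end{equation}

Take a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$
on $[2,\infty)$. Put
\[
\chi_r=\vartheta\Bigl(\frac{\log(1/\rho)}{\log r}\Bigr)\,
\vartheta\Bigl(\frac{\tr Z}r\Bigr).
\]
This function has compact support and tends to $1$ pointwise. Decomposing the
range of $\rho$ dyadically and using \eqref{eq:pivolume}, we find
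\begin{align*}
\|V_i\chi_r\|_{L^2(\pi)}^2
&\le\frac C{\log^2r}\int_{r^{-2}\le\rho\le r^{-1}}\frac{d\pi}{\rho^2}
+\frac C{r^2}\le\frac C{\log r},\\
\|V_0\chi_r\|_{L^1(\pi)}
&\le C\int_{\rho\le r^{-1}}\frac{1+\|Z\|^2}\rho\,d\pi+\frac Cr\le\frac Cr .
\end{align*}
This proves the claim. \hfill\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:descent}]
Let $L$ bound $\|\Hess\ell_j\|$ on $K$ for all $j$. The largest eigenvalue
$\bar\lambda$ of $Z$ is locally Lipschitz and satisfies
$\frac d{dt}\bar\lambda\le L-s\bar\lambda^2$ almost everywhere. The function
$\sqrt{L/s}+1/(st)$ is a supersolution that is infinite at $t=0$. So we can
take $\Lambda=\sqrt{L/s}+1/s$.

Monotonicity and \eqref{eq:descent} follow from
$\frac d{dt}\ell_j(x)=-\la\grad\ell_j,Z^{-1}\grad\ell_j\ra$. By
\eqref{eq:escapable},
\[
\frac d{dt}\tr(ZN)=\tr(N\Hess\ell_j)-\tr\bigl(N(ZBZ+\alpha Z)\bigr)
+2\la a,Z\dot x\ra .
\]
The subtracted trace is non-negative, and $Z\dot x=-\grad\ell_j$. This gives
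\eqref{eq:clock}. \hfill\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:trap}]
By the Morse lemma there are coordinates $z$ with $\ell=\ell(x^*)+|z|^2$.
Choose $r>0$ such that the ball $\{|z|\le2r\}$ lies in $K$ and
$\Hess\ell\succ0$ on it. Let $U^*=\{|z|<r\}$.

Put $\phi_j=\ell_j-\ell_j(x^*)$. On the ball,
$\bigl|\phi_j-|z|^2\bigr|\le C\eps|z|$. Hence for each $\theta\in(0,\frac12]$
\begin{equation}\label{eq:compare}
(1-\theta)|z|^2-C_\theta\eps^2\le\phi_j\le(1+\theta)|z|^2+C_\theta\eps^2 .
\end{equation}
Moreover $|\grad\ell_j|^2\ge|z|^2/C-C\eps^2$. Combine this with
\eqref{eq:descent} and with \eqref{eq:compare} for $\theta=\frac12$. For some
$\gamma\in(0,\frac18]$ we obtain $\dot\phi_j\le-4\gamma\phi_j+C\eps^2$.

Now fix $\theta$ with $(1+\theta)/(1-\theta)\le e^{2\gamma}$. For times
$t'\le t$ in one closed frame,
\[
|z(t)|^2\le e^{2\gamma}e^{-4\gamma(t-t')}|z(t')|^2+C\eps^2 .
\]
The interval $[t_1,t]$ meets at most $t-t_1+2$ frames. Iterating, and summing
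the errors as a geometric series, we get
\[
|z(t)|^2\le e^{4\gamma}e^{-2\gamma(t-t_1)}r^2+C\eps^2
\]
as long as the solution stays in the ball. For small $\eps$ the right-hand side
is below $2r^2$, so the solution never leaves it.

For small $\eps$ we also have $\Hess\ell_j\succeq0$ on the ball. Hence
$\frac d{dt}\lambda(Z)\ge-(\Lambda\|B\|+\alpha)\lambda(Z)$ almost everywhere,
and $\lambda(Z)$ cannot reach zero in finite time. Thus $\zeta=\infty$.
\hfill\qed
\end{proof}

\end{document}
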